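\documentclass[11pt]{llncs}
\usepackage{fullpage,amsmath,amssymb}

\newcommand{\Oh}[1]{\ensuremath{\mathcal{O}\left( {#1} \right)}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Sharp Exponents for Detecting Entropy in a\\
    Multidimensional Markov Source of High Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

A long enough sample from a stationary ergodic source reveals the source's entropy (see, e.g.,~\cite{CT06}), and for strings much is known about how long is long enough. For memoryless sources over an alphabet of size $\sigma$, Batu, Dasgupta, Kumar and Rubinfeld~\cite{BDKR05} showed that about $\sigma^{1/\gamma^2}$ characters give a factor-$\gamma$ approximation when the entropy is not too small, and Valiant and Valiant~\cite{VV11} showed that a small constant additive error takes $\Theta(\sigma/\log\sigma)$ characters. Han et al.~\cite{HJL18} showed that this becomes $\Theta(\sigma^2/\log\sigma)$ for reversible first-order chains that mix neither too quickly nor too slowly. Gagie~\cite{Gag09,Gag10} observed that any string without a repeated $k$-tuple can be emitted by a $k$th-order Markov source with entropy 0. He concluded that we need $\Omega(\sigma^{k/2})$ characters just to tell such a source from a uniformly random one.

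Sources of images and other $d$-dimensional arrays are less well understood. Lempel and Ziv~\cite{LZ86} showed how to compress images optimally in the limit, and Marcus and Pavlov~\cite{MP13} showed how to compute the entropy of a known Markov source under a spatial mixing condition. When $d \geq 2$ and patterns may have probability 0, however, a Markov source need not be described by any finite table. Moussouris~\cite{Mou74} found a Markov field that is not a Gibbs field, and Chandgotia and Meyerovitch~\cite{CM16} found stationary ones that come from no shift-invariant interaction of finite range. Thus we cannot read off the sample complexity by counting contexts, and we know of no earlier result that determines its exponent.

We now determine that exponent for Gagie's problem and for universal compression, when the order is high. Fix $d \geq 2$ and $0 < \rho < 1$, and let
\[
\beta = \beta_d(\rho) = (t+2)^d - t^d\,, \quad \mbox{where $t > 0$ satisfies} \quad \left(\frac{t}{t+1}\right)^d = 1 - \rho\,.
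\]
Consider all stationary ergodic $k$th-order Markov sources on $\Z^d$, with no positivity assumption. We prove that, as $k \to \infty$ and uniformly in $\sigma \geq 2$,
\begin{itemize}
\item telling entropy 0 from entropy at least $\rho \log \sigma$, given independent samples of cubes of any sizes we choose, takes $\sigma^{(\beta/2 + o(1)) k^d}$ characters;
\item compressing a single cube to within $\rho \log \sigma$ bits per character of the entropy becomes possible when the cube has $\sigma^{(\beta + o(1)) k^d}$ characters.
\end{itemize}
The analogy with strings suggests the exponents $k^d/2$ and $k^d$, but $\beta$ is always greater than $2^d$, and it grows like $2 d^d / \rho^{d-1}$ as $\rho \to 0$. For images, $\beta = 4/(1 - \sqrt{1-\rho})$. For images we also solve the first problem for each fixed $k$ as $\sigma \to \infty$: the exponent is then a step function of $\rho$, which we find everywhere except at its jumps. For additive approximation of the entropy at high orders, our bounds determine the exponent only to within a factor of 2.

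Our upper bounds cut the lattice into cells separated by walls. This is a standard device, used by Reyes and Neuhoff~\cite{RN10} to compress Markov fields and by Bravyi, Poulin and Terhal~\cite{BPT10} to bound the rate of geometrically local codes (see also~\cite{Bas23}). Most of our work goes into showing that no other method has a better exponent. We build a linear code with generic local checks and use the Brunn--Minkowski inequality to show that two of its codewords are unlikely to agree all the way around a region in which they differ. As in Gagie's argument, we then let a source with entropy 0 memorize a random sample. Our sample is far past the birthday bound, however, so we must add a colouring that makes its repetitions harmless.

We need some definitions. \emph{Sites} are points of $\Z^d$, distances are in the maximum norm, and logarithms are binary. Two sites are \emph{adjacent} if their distance is at most $k$, and connectivity refers to this relation. The \emph{boundary} $\partial A$ consists of the sites outside $A$ adjacent to a site of $A$. A \emph{$k$th-order Markov source} $\cX$ is a stationary ergodic random array $X : \Z^d \to \{0,\ldots,\sigma-1\}$ such that, for every finite $A$, given $X_{\partial A}$ the characters $X_A$ are independent of those outside $A \cup \partial A$. Its entropy $H(\cX)$ is the limit of $H(X_\Lambda)/|\Lambda|$ over growing cubes $\Lambda$.

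A black box for $\cX$ accepts a cube $\Lambda$ and returns a fresh independent sample of $X_\Lambda$, at a cost of $|\Lambda|$ characters. Requests may be adaptive. Independent samples let us avoid mixing assumptions in our upper bounds, and they only strengthen our lower bounds. We say that $n$ characters suffice to \emph{detect entropy $h$} if some algorithm, sampling at most $n$ characters from any $k$th-order Markov source whose entropy is either 0 or at least $h$, decides which is the case with probability at least $2/3$. Our lower bounds hold equally with $2/3$ replaced by any constant greater than $1/2$.

A \emph{window} is a cube of side $k+1$. We write $\nu(U)$ for the number of windows that meet $U$, and $\iota(U)$ for the number contained in $U$. Given a box $B$ with sides $s_1,\ldots,s_d$, the \emph{cells} are the translates of $B$ by vectors whose $i$th coordinate is a multiple of $s_i+k$ for each $i$. All other sites are \emph{wall sites}. Every window meets exactly one cell, and the boundary of a cell consists of wall sites. Since $\nu(B) = \prod_i (s_i+k)$, the wall sites have density
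\[
\omega(B) = 1 - |B|/\nu(B)\,.
\]

\begin{lemma} \label{lem:walls}
For any box $B$ and any $k$th-order Markov source $\cX$,
\[
0 \leq H(\cX) - \frac{H(X_B \mid X_{\partial B})}{\nu(B)} \leq \omega(B) \log \sigma\,.
\]
Moreover, if $B_v$ is the set of sites of $B$ that do not precede $v \in B$ lexicographically, then $|\partial B_v| \leq |\partial B|$ and $H(X_B \mid X_{\partial B}) = \sum_{v \in B} H(X_v \mid X_{\partial B_v})$.
\end{lemma}

\begin{proof}
Consider a large box made of cells and their boundaries. Its wall sites contribute between 0 and $\log\sigma$ bits each to its entropy. Given their characters, the cells are independent and contribute $H(X_B \mid X_{\partial B})$ bits each. Dividing by the volume and taking the limit gives the inequalities.

The formula for $H(X_B \mid X_{\partial B})$ follows from the chain rule and the Markov property for $B_v$, since $\partial B_v \subseteq \partial B \cup (B \setminus B_v)$. Finally, deleting the lexicographically first site $v$ from any finite set adds at most the site $v$ to its boundary and removes the site $v - (k,\ldots,k)$, so the boundary does not grow. \qed
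\end{proof}

The last step also shows that $|\partial A| \geq (2k+1)^d - 1$ for every finite non-empty $A$, because we can delete sites until only one remains.

\begin{lemma} \label{lem:birthday}
Let $B$ be a box and let $\delta$ satisfy $\delta (\nu(B) - |B|) \log \sigma \geq 1$ and $\delta \leq 1$. We can detect entropy $(\omega(B) + \delta) \log \sigma$ with $\Oh{\sigma^{|\partial B|/2}/\delta}$ samples of a cube containing $B \cup \partial B$.
\end{lemma}

\begin{proof}
We answer ``0'' unless two samples agree on $\partial B$ and differ on $B$. If $H(\cX) = 0$ then $X_B$ is a function of $X_{\partial B}$ by Lemma~\ref{lem:walls}, so we are right. Otherwise the same lemma gives
\[
H(X_B \mid X_{\partial B}) \geq \delta \nu(B) \log \sigma \geq 1 + \delta |B| \log \sigma\,.
\]
By Fano's Inequality, the likeliest value of $X_B$ given $X_{\partial B}$ is then wrong with probability at least $\delta$. For each value $\xi$ of $X_{\partial B}$, greedily split its extensions to $B$ into two classes whose probabilities differ by at most the probability of the likeliest extension. If $\pi_\xi$ is the unconditional probability of the lighter class, then $\sum_\xi \pi_\xi \geq \delta/2$.

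Suppose the number of samples is Poisson with mean $\mu = 16 \sigma^{|\partial B|/2}/\delta$. Independently for each $\xi$, we see both classes with probability at least $(1 - e^{-\mu\pi_\xi})^2$. If $\mu\pi_\xi \geq 3$ for some $\xi$, then this exceeds $0.9$. If not, then by the Cauchy--Schwarz Inequality
\[
\sum_\xi (1 - e^{-\mu\pi_\xi})^2 \geq \sum_\xi \frac{\mu^2\pi_\xi^2}{16} \geq \frac{\mu^2\delta^2}{64 \sigma^{|\partial B|}} = 4\,,
\]
so we fail with probability at most $e^{-4}$. Stopping after $10\mu$ samples adds at most $0.1$ to the probability of failure. \qed
\end{proof}

We turn to the lower bounds. For given $d \geq 2$ and $k \geq 1$, call a pair $(\omega, c)$ \emph{admissible} in the following three cases:
\begin{enumerate}
\item[(i)] $\omega = \omega(B)$ and $c = |\partial B|$, where $B$ is a cube;
\item[(ii)] $d = 2$, $\omega = \omega(B)$ and $c = |\partial B| + 2k$, where $B$ is a rectangle whose sides differ by at most 1;
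\item[(iii)] $\omega = 1$ and $c = (2k+1)^d - 1$.
\end{enumerate}
We will show that detecting entropy slightly less than $\omega\log\sigma$ takes nearly $\sigma^{c/2}$ characters. The geometric reason is the next lemma.

\begin{lemma} \label{lem:iso}
In case (i) or (ii), let $U$ be a finite set with $\nu(B)|U| > |B|\nu(U)$. Then $|U| > |B|$ and, for every finite $T \supseteq U \cup \partial U$,
\[
\bigl(\nu(U) - |U|\bigr) + \bigl(|T| - \iota(T)\bigr) \geq c\,.
\]
\end{lemma}

\begin{proof}
Let $Q = \{0,\ldots,k\}^d$, so $\nu(V) = |V - Q| = |V + Q|$ for every finite $V$. Let $I = \{v : v + Q \subseteq T\}$. Then $I \supseteq U - Q$ and $|T| - \iota(T) \geq \nu(I) - |I|$. Notice that $U$ is not empty.

In case (i), let $B$ have side $s$. The Brunn--Minkowski Inequality (see, e.g.,~\cite{Gar02}) says that the $d$th root of volume is superadditive under addition of non-empty compact sets. Applied to $V + [0,1]^d$ and $[0,k]^d$, it gives $\nu(V) \geq (|V|^{1/d} + k)^d$ for non-empty $V$. With $a = |U|^{1/d}$, our hypothesis therefore implies $a/(a+k) > s/(s+k)$, so $a > s$. Also, $|I|^{1/d} \geq a + k$. Since $\psi(z) = (z+k)^d - z^d$ is increasing, the sum in question is at least $\psi(s) + \psi(s+k) = |\partial B|$.

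In case (ii), let $\lambda(V)$ be the total number of rows and columns that meet a non-empty set $V$. Adding $Q$ horizontally and then vertically adds at least $k$ sites to each occupied row, creating at least $k$ new columns, and then at least $k$ sites to each occupied column. Hence
\[
\nu(V) - |V| \geq k\lambda(V) + k^2 \quad \mbox{and} \quad |V| \leq \lfloor \lambda(V)^2/4 \rfloor\,,
\]
and both bounds are tight for $B$. Our hypothesis says that $|U|/(\nu(U) - |U|) > |B|/(\nu(B) - |B|)$. Since $\lfloor \lambda^2/4 \rfloor/(k\lambda + k^2)$ increases with $\lambda$, we have $\lambda(U) \geq \lambda(B) + 1$. Thus $\nu(U) - |U| > \nu(B) - |B|$, and so $|U| > |B|$. Since $\lambda(I) \geq \lambda(U) + 2k$, the sum in question is at least $2k\lambda(U) + 4k^2$. This is at least $c$, because $|\partial B| = 2k\lambda(B) + 4k^2$. \qed
\end{proof}

We say that an object is \emph{$P$-periodic} if it is invariant under translation by $P\Z^d$. For a linear space $\cC$ of arrays and a finite set $S$, we write $r(S)$ for the dimension of the restriction of $\cC$ to $S$.

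\begin{lemma} \label{lem:code}
For any admissible $(\omega,c)$ there are positive integers $w$, $M$, $R$ and $P \geq \max(2R, M^2)$, and a $P$-periodic set of \emph{free} sites with density $\omega$, such that the following holds for every sufficiently large prime $q$. There is a $P$-periodic system of homogeneous linear equations on arrays $x : \Z^d \to \F_q^w$, each involving only the sites of one window, whose solution space $\cC$ has two properties.
\begin{enumerate}
\item[(a)] Each assignment to the free sites extends to exactly one $x \in \cC$, and $x(v)$ depends only on the free sites within distance $R$ of $v$.
\item[(b)] Let $A$ be finite and connected. If $|A| \geq M^2$, or if some $x \in \cC$ vanishes on $\partial A$ but not on all of $A$, then $\partial A$ has a subset $S$ of diameter at most $R$ with $r(S) \geq cw$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w = \nu(B)$ in cases (i) and (ii), and $w = 1$ in case (iii). Let $M = cw$, $R = 5kM^2$ and $P = 4Rw$.

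Let $A$ be finite and connected. If $|A| < M^2$ then $A \cup \partial A$ has diameter at most $R$. We claim that, if $|A| \geq M^2$, then $\partial A$ contains a set of $M$ sites with diameter at most $R$. To see why, take $a \in A$ with the greatest first coordinate. By connectivity, $A$ has $M^2$ sites within distance $kM^2$ of $a$. A site is determined by the two lines through it in the directions $(1,0,0,\ldots,0)$ and $(1,1,0,\ldots,0)$, so in one of these directions our sites lie on at least $M$ different lines. On each such line, walk forward from one of our sites until first leaving $A$. This takes at most $kM^2+1$ steps and ends in $\partial A$, within distance $2kM^2+1$ of $a$. The claim follows.

In case (iii) we make every site free and use no equations. Then $r(S) = |S|$, and (b) follows from the preceding paragraph and the bound $|\partial A| \geq (2k+1)^d - 1$.

In the other cases we make the wall sites free. We give each window $|B|$ equations, each involving all $w$ coordinates at all of its sites. For now the coefficients are indeterminates, distinct except as $P$-periodicity requires. Call a box \emph{aligned} if its sides are at most $P$ and it is the union of some cells and their boundaries. Every set of diameter at most $R$ lies in an aligned box. The windows inside an aligned box $\Lambda$ are exactly those that meet its cells, and no two of them are congruent modulo $P$. Thus the non-zero entries in the matrix of their equations are distinct indeterminates.

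Up to periodicity there are finitely many such matrices, so the product of all their non-zero minors is a non-zero polynomial whose degree does not depend on $q$. For large $q$ we can choose the coefficients in $\F_q$ so that it does not vanish. The rank of every submatrix is then the size of a maximum matching between its rows and columns~\cite{Edm67}. By K\"onig's Theorem, its nullity is the maximum, over sets of its columns, of the number of columns minus the number of rows they occur in. All the columns for one site occur in the same rows. Therefore, writing
\[
g(T) = w|T| - |B|\iota(T)\,,
\]
the arrays on $\Lambda$ that satisfy the equations inside $\Lambda$ and vanish outside a set $V \subseteq \Lambda$ form a space of dimension
\begin{equation} \label{eq:nullity}
\max_{U \subseteq V} \bigl( g(\Lambda) - g(\Lambda \setminus U) \bigr)\,.
\end{equation}

If $V$ is a cell, then the term for $U$ is $\nu(B)|U| - |B|\nu(U)$, which is never positive by Lemma~\ref{lem:iso}. A cell has $w|B|$ unknowns and occurs in $w|B|$ equations, so for any values on its boundary these equations have exactly one solution. Since every window meets exactly one cell, this proves (a). It also shows that the restriction of $\cC$ to $\Lambda$ is the whole solution space of the equations inside $\Lambda$, and has dimension $g(\Lambda)$. Subtracting~(\ref{eq:nullity}) with $V = \Lambda \setminus S$, we obtain
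\begin{equation} \label{eq:rank}
r(S) = \min_{S \subseteq T \subseteq \Lambda} g(T) \quad \mbox{for all } S \subseteq \Lambda\,.
\end{equation}

Since $\iota(T) \leq |T|$ and $w > |B|$, we have $r(S) \geq |S|$ whenever $S$ has diameter at most $R$. Together with our claim, this proves (b) when $|A| \geq M^2$.

Now suppose $|A| < M^2$ and some $x \in \cC$ vanishes on $\partial A$ but not on all of $A$, so that $r(A \cup \partial A) > r(\partial A)$. Take an aligned box containing $A \cup \partial A$ and let $T$ attain the minimum in~(\ref{eq:rank}) for $S = \partial A$. Let $U = A \setminus T$ and $T' = T \cup U$. Every window that meets $U$ lies in $A \cup \partial A \subseteq T'$, so $\iota(T') = \iota(T) + \nu(U)$. Consequently,
\[
\nu(B)|U| - |B|\nu(U) = g(T') - g(T) \geq r(A \cup \partial A) - r(\partial A) > 0\,.
\]
Applying Lemma~\ref{lem:iso} to $U$ and $T'$, we get
\[
r(\partial A) = g(T) \geq w\bigl(|T| - \iota(T)\bigr) = w\bigl(\nu(U) - |U| + |T'| - \iota(T')\bigr) \geq cw\,,
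\]
which completes the proof of (b). \qed
\end{proof}

We can now build the sources. In the next lemma $\cY$ is chosen at random once, and all samples are then drawn from that one source.

\begin{lemma} \label{lem:imitate}
Fix $d \geq 2$, $k \geq 1$, an admissible $(\omega,c)$ and $0 < \epsilon < 1$. For sufficiently large $\sigma$, there are a $k$th-order Markov source $\cX$ with entropy at least $\omega\log\sigma - \Oh{1}$ and a random $k$th-order Markov source $\cY$ with entropy 0 such that, as $\sigma \to \infty$,
\begin{enumerate}
\item[(a)] for any algorithm that samples at most $\sigma^{c/2-\epsilon}$ characters, the probabilities that it answers ``0'' on $\cX$ and on $\cY$ differ by $o(1)$;
\item[(b)] for any cube with $n \leq \sigma^{c-2\epsilon}$ sites, the distribution of a sample from $\cY$, averaged over $\cY$, has entropy at least $(\omega - o(1))\, n \log\sigma$.
\end{enumerate}
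The $o(1)$ terms do not depend on the algorithm or the cube.
\end{lemma}

\begin{proof}
We use the notation of Lemma~\ref{lem:code}. Partition $\Z^d$ into a regular grid of cubes of side $P$, called \emph{tiles}. A character will be a triple consisting of a \emph{phase} in $(\Z/3P\Z)^d$, a \emph{value} in $\F_q^w$ and one of $\chi = \lceil c/\epsilon \rceil$ \emph{colours}. We take the largest prime $q$ with $(3P)^d \chi q^w \leq \sigma$, so $q^w = \Theta(\sigma)$ by Bertrand's Postulate.

To generate $\cX$, give each site $v$ the phase $v \bmod 3P$. Choose independent uniform values at the free sites and extend them to $x \in \cC$. Give each tile an independent uniform colour, shared by all its sites. Finally, translate the array by a uniform vector modulo $3P$. The result is stationary and ergodic, and has entropy at least $\omega w \log q = \omega\log\sigma - \Oh{1}$.

To check the Markov property, let $A$ be finite and non-empty. Any character in $\partial A$ reveals the translation, given which the values and the colours are independent. The distribution of $x$ is invariant under adding elements of $\cC$. Hence, given the values outside $A$, those in $A$ are uniform among the solutions of the equations whose windows meet $A$, and these equations involve only $A \cup \partial A$. A tile that meets $A$ either meets $\partial A$, which reveals its colour, or lies inside $A$ and has a colour independent of everything else. Thus $\cX$ is a $k$th-order Markov source.

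To choose $\cY$, let $\ell$ be a multiple of $3P$ with $\ell^d = \Theta(\sigma^{c-\epsilon})$. Choose independent uniform values at the free sites of the torus $(\Z/\ell\Z)^d$ and extend them to an $\ell$-periodic $y \in \cC$. Let $N$ be the set of sites within distance $R$ of one fixed tile. For each tile $i$ of the torus, let $y_i$ be the restriction of $y$ to the sites within distance $R$ of $i$, translated onto $N$. Each $y_i$ is uniform on the restriction of $\cC$ to $N$. Put two tiles in the same \emph{class} if they are congruent modulo $3P$. Since $P \geq 2R$, the array $y_i$ depends only on the $3^d$ tiles centred on $i$, so the arrays $y_i$ in one class are independent.

Form a graph $G$ on the tiles of the torus by joining distinct tiles $i$ and $j$ in the same class whenever $y_i - y_j$ vanishes on some $S \subseteq N$ with $r(S) \geq cw$. Given $y_i$, this happens with a probability $\pi \leq 2^{|N|} q^{-cw} = \Oh{\sigma^{-c}}$ that does not depend on $y_i$. Hence $G$ contains any given tree with $m$ edges with probability at most $\pi^m$. Since $\ell^d\pi = \Oh{\sigma^{-\epsilon}}$, counting stars and paths gives
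\begin{align}
\Pr[\mbox{some tile has degree at least } \chi] &\leq \ell^d (\ell^d\pi)^\chi = o(1)\,, \label{eq:degree}\\
\Pr[\mbox{two given tiles are connected in } G] &\leq \sum_{m \geq 1} \ell^{d(m-1)}\pi^m \leq 2\pi\,. \label{eq:path}
\end{align}
If the event in~(\ref{eq:degree}) occurs, we say that the construction \emph{fails} and let $\cY$ emit a constant array. Otherwise we choose a uniformly random proper $\chi$-colouring of $G$. The phases, the values $y$ and these colours make an $\ell$-periodic array $z$, and $\cY$ emits a uniformly random translate of $z$. This source is stationary and ergodic, and has entropy 0.

We claim that two translates of $z$ that agree on the boundary of a finite set also agree on the set. This implies the Markov property, because the boundary then determines the interior. If the claim is false, then the set of sites where $z$ differs from some translate $z'$ has a finite component $A$. The two arrays agree on $\partial A$, so their phases agree everywhere. Thus they differ by a translation that is zero modulo $3P$ but not modulo $\ell$, and the difference of their values is some $x \in \cC$ that vanishes on $\partial A$. If their colours differ anywhere in $A$, then $A$ contains a whole tile, so $|A| \geq M^2$. If not, then $x$ is non-zero on $A$. Either way, Lemma~\ref{lem:code}(b) gives a set $S \subseteq \partial A$ of diameter at most $R$ with $r(S) \geq cw$. Take $v \in S$ and let $i$ and $j$ be the tiles of the torus that $z$ and $z'$ display at $v$. They are distinct and in the same class, and $y_i - y_j$ vanishes on the copy of $S$ in $N$. Thus $i$ and $j$ are joined in $G$ and have different colours, contradicting the agreement of $z$ and $z'$ at $v$.

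To prove (a), let $n = \sigma^{c/2-\epsilon}$. We first remove adaptivity. For each $m \geq 0$ with $2^m < 2n^{1/d}$, we request in advance $\lfloor 2^d n/2^{md} \rfloor$ cubes of side $2^m$. We can answer each of the algorithm's requests with part of an unused cube whose side is the requested side rounded up to a power of 2. It is therefore enough to consider a fixed list of cubes with total volume $n' = \Oh{n\log\sigma}$. Notice that $(n')^2 = o(\ell^d)$.

Sampling from $\cY$ places these cubes at independent uniform positions on the torus. Say that a cube \emph{uses} the tiles within distance $R$ of it. The cubes use $\Oh{n'}$ tiles in all, and none wraps around the torus. With probability $1 - \Oh{(n')^2/\ell^d}$, no tile is used by two cubes. Given such positions, the phases and values in the cubes are distributed exactly as in independent samples from $\cX$ with the same translations modulo $3P$. The positions are independent of $y$. Hence, by~(\ref{eq:degree}) and~(\ref{eq:path}), with probability $1 - o(1)$ the construction succeeds and the used tiles lie in different components of $G$. Given any such positions and $y$, the colours of the used tiles are independent and uniform, because we can permute the colours in each component separately. It follows that the two lists of samples are within total variation distance $o(1)$.

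To prove (b), let $W$ be the restriction of $y$ to the randomly placed cube, which is defined even when the construction fails. The cube has side at most $\ell$ and contains $\omega n$ free sites on average, so $H(W) \geq \omega n w \log q$. The sample determines $W$ unless the construction fails, so its entropy is at least $H(W) - 1 - o(1)\, n\log\sigma$. \qed
\end{proof}

This is already enough for fixed orders and large alphabets. For $\lambda \geq 1$, let
\[
\rho_\lambda = \frac{k\lambda + k^2}{\lfloor \lambda^2/4 \rfloor + k\lambda + k^2}\,,
\]
so $1 = \rho_1 > \rho_2 > \cdots$ and $\rho_\lambda \to 0$.

\begin{theorem} \label{thm:alphabet}
Fix $d \geq 2$, $k \geq 1$, $0 < \rho < 1$ and $\epsilon > 0$. Suppose that either
\begin{enumerate}
\item[(a)] $d = 2$, $\rho_\lambda < \rho < \rho_{\lambda-1}$ for an integer $\lambda \geq 2$, and $E = k\lambda + 2k^2$; or
\item[(b)] $\rho > 1 - (k+1)^{-d}$ and $E = ((2k+1)^d - 1)/2$.
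\end{enumerate}
Then, for sufficiently large $\sigma$, we can detect entropy $\rho\log\sigma$ in a $k$th-order Markov source on $\Z^d$ with $\Oh{\sigma^E}$ characters, but not with $\sigma^{E-\epsilon}$.
\end{theorem}

\begin{proof}
In case (a) let $B$ have sides $\lfloor \lambda/2 \rfloor$ and $\lceil \lambda/2 \rceil$, so $\omega(B) = \rho_\lambda$. In case (b) let $B$ be a single site. Then $\omega(B) < \rho$ and $|\partial B| = 2E$, so Lemma~\ref{lem:birthday} gives the upper bound.

In case (a) the pair $(\rho_{\lambda-1}, 2E)$ is admissible, by (ii) if $\lambda \geq 3$ and by (iii) if $\lambda = 2$. In case (b) the pair $(1, 2E)$ is admissible. We may assume $\epsilon < 1$. The source $\cX$ from Lemma~\ref{lem:imitate} has entropy greater than $\rho\log\sigma$, and an algorithm that samples at most $\sigma^{E-\epsilon}$ characters errs with probability at least $1/2 - o(1)$, either on $\cX$ or on some choice of $\cY$. \qed
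\end{proof}

For first-order sources of images, for example, the exponent is 4 when $\rho > 3/4$, is 5 when $2/3 < \rho < 3/4$, and is 6 when $5/9 < \rho < 2/3$. To reach small alphabets, we trade alphabet size for order.

\begin{lemma} \label{lem:block}
Let $d \geq 2$, $\sigma \geq 2$, $m \geq 3$ and $k \geq (K+1)m$. We can encode $\sigma^{(m-2)^d}$ characters as $\sigma$-ary blocks of side $m$ so that the following holds. If we replace each character of a $K$th-order Markov source $\cY$ by its block and translate the result by a uniform vector modulo $m$, then we get a $k$th-order Markov source with entropy $H(\cY)/m^d$, in which every cube of side $m$ reveals the translation.
\end{lemma}

\begin{proof}
Index the sites of a block by $\{0,\ldots,m-1\}^d$. Write 1 at the sites with some coordinate 0, write 0 at the other sites with some coordinate 1, and use the remaining $(m-2)^d$ sites to store the character. In any cube of side $m$, a slice perpendicular to the $i$th axis consists entirely of 1s exactly when its $i$th coordinate within the blocks is 0. Thus the cube reveals the translation. Stationarity, ergodicity and the formula for the entropy are immediate.

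Let $X$ be the encoding of $Y$ and let $A$ be finite and non-empty. If $a \in A$ has the greatest first coordinate, then $\partial A$ contains $a + \{1,\ldots,m\}^d$, so we may condition on the translation. Let $A_1$ be the set of blocks that meet $A$, let $A_2$ be its boundary for order $K$, and let $A_3$ be the set of remaining blocks. The blocks in $A_1 \cup A_2$ lie in $A \cup \partial A$. Hence $X_A$ is a function of $Y_{A_1}$, and the characters outside $A \cup \partial A$ are a function of $Y_{A_3}$. Knowing $X_{\partial A}$ amounts to knowing $Y_{A_2}$, a function of $Y_{A_1}$ and a function of $Y_{A_3}$. Given $Y_{A_2}$, the arrays $Y_{A_1}$ and $Y_{A_3}$ are independent, and they remain so when we condition on a function of each. \qed
\end{proof}

\begin{theorem} \label{thm:detect}
Fix $d \geq 2$, $0 < \rho < 1$ and $0 < \epsilon < 1$, and let $\beta = \beta_d(\rho)$. For all sufficiently large $k$ and every $\sigma \geq 2$, we can detect entropy $\rho\log\sigma$ in a $k$th-order Markov source on $\Z^d$ with $\sigma^{(\beta+\epsilon)k^d/2}$ characters, but not with $\sigma^{(\beta-\epsilon)k^d/2}$.
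\end{theorem}

\begin{proof}
Let $t$ be as in the definition of $\beta$. Fix $t' > t$ with $(t'+2)^d - (t')^d < \beta + \epsilon/2$, and let $B$ be a cube of side $s = \lceil t'k \rceil$. There is a constant $\delta > 0$ such that, for large $k$,
\begin{equation} \label{eq:upper}
\omega(B) \leq \rho - \delta \quad \mbox{and} \quad |\partial B| + 1 \leq (\beta + \epsilon/2)k^d\,.
\end{equation}
By Lemma~\ref{lem:birthday}, $\Oh{k^d\sigma^{|\partial B|/2}}$ characters suffice, which proves the upper bound.

For the lower bound, let $K$ be a large constant and let $(\omega,c)$ be the pair that is admissible for order $K$ by case (i), for a cube of side $\lceil tK \rceil - 1$. Then $\omega > \rho$, and $c/K^d \to \beta$ as $K \to \infty$, so we can fix $K$ with $(c-1)/(K+1)^d > \beta - \epsilon$. Let $m = \lfloor k/(K+1) \rfloor$ and $\tau = \sigma^{(m-2)^d}$. As $k \to \infty$ we have $\tau \to \infty$ uniformly in $\sigma$, and eventually
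\begin{equation} \label{eq:lower}
\tau^{c-1} \geq \sigma^{(\beta-\epsilon)k^d}\,.
\end{equation}
Apply Lemma~\ref{lem:imitate} with order $K$, alphabet size $\tau$ and $1/2$ in place of $\epsilon$, and encode both sources as in Lemma~\ref{lem:block}. The encoding of $\cY$ has entropy 0. The encoding of $\cX$ has entropy at least $(\omega\log\tau - \Oh{1})/m^d$, which is greater than $\rho\log\sigma$ for large $k$. We can simulate a sample of a cube from an encoded source with a sample of an equally large cube from the original source. By~(\ref{eq:lower}) and Lemma~\ref{lem:imitate}(a), an algorithm that samples at most $\sigma^{(\beta-\epsilon)k^d/2}$ characters therefore errs with probability at least $1/2 - o(1)$ on one of the encoded sources. \qed
\end{proof}

\begin{theorem} \label{thm:compress}
Fix $d \geq 2$, $0 < \rho < 1$ and $0 < \epsilon < 1$, and let $\beta = \beta_d(\rho)$. For all sufficiently large $k$ and every $\sigma \geq 2$, the following hold for prefix-free binary codes for the $\sigma$-ary arrays on a cube with $n$ sites.
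\begin{enumerate}
\item[(a)] If $n \geq \sigma^{(\beta+\epsilon)k^d}$, then one code has expected length at most $n(H(\cX) + \rho\log\sigma)$ on every $k$th-order Markov source $\cX$.
\item[(b)] If $n \leq \sigma^{(\beta-\epsilon)k^d}$, then every code has expected length greater than $\rho n\log\sigma$ on some $k$th-order Markov source with entropy 0.
\end{enumerate}
\end{theorem}

\begin{proof}
Let the cube have side $L$. For (a), take $B$ as in~(\ref{eq:upper}) and consider the cells that lie in the cube together with their boundaries. There are at most $n/\nu(B)$ of them, and they cover all but $(\omega(B) + \Oh{k/L})n$ sites. We use arithmetic coding, starting with the uncovered sites at $\log\sigma$ bits each. We then code each cell in lexicographic order, keeping a separate Laplace estimator for each position $v \in B$ and each context on $\partial B_v$. By Lemma~\ref{lem:walls} there are at most $|B|\sigma^{|\partial B|}$ estimators. Each spends at most $\sigma\log(n+1)$ bits more than any fixed distribution would (see, e.g.,~\cite{CT06}), and in particular than the true conditional distribution would. By Lemma~\ref{lem:walls} again, the expected length is at most
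\[
nH(\cX) + (\omega(B) + \Oh{k/L})\, n\log\sigma + |B|\sigma^{|\partial B|+1}\log(n+1) + 2\,.
\]
By~(\ref{eq:upper}), this is at most $n(H(\cX) + \rho\log\sigma)$ for large $k$.

For (b), we may assume $L \geq k^2$. Otherwise, by concatenating codewords we get a code for cubes of side $k^2L < k^4$ with the same expected length per character, and these cubes still satisfy the bound on $n$. Now take the encoding of $\cY$ from the proof of Theorem~\ref{thm:detect}. A sample from it determines a sample from $\cY$ of a cube of side $L' = \lfloor L/m \rfloor - 1$. By~(\ref{eq:lower}) and Lemma~\ref{lem:imitate}(b), its distribution averaged over $\cY$ has entropy at least
\[
(\omega - o(1))(L')^d\log\tau = (\omega - o(1))\, n\log\sigma > \rho n\log\sigma\,.
\]
The code's expected length is at least this entropy on average over $\cY$, and hence for some choice of $\cY$. \qed
\end{proof}

\begin{corollary}
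Fix $d \geq 2$, $0 < \rho < 1$ and $0 < \epsilon < 1$, and let $\beta = \beta_d(\rho)$. For all sufficiently large $k$ and every $\sigma \geq 2$, the number of characters needed to approximate the entropy of a $k$th-order Markov source on $\Z^d$ to within $(\rho/2)\log\sigma$, with probability at least $2/3$, lies between $\sigma^{(\beta-\epsilon)k^d/2}$ and $\sigma^{(\beta+\epsilon)k^d}$.
\end{corollary}

\begin{proof}
Such an approximation distinguishes the sources in the proof of Theorem~\ref{thm:detect}, which gives the lower bound. For the upper bound, take $B$ as in~(\ref{eq:upper}) and let $D = \sigma^{|\partial B|+1}$. By Lemma~\ref{lem:walls}, $H(X_B \mid X_{\partial B})$ is a sum of $|B|$ differences between entropies of distributions with at most $D$ outcomes. The empirical entropy of $N$ independent samples from such a distribution has bias at most $\log(1 + D/N)$ and variance $\Oh{\log^2 N/N}$ (see, e.g.,~\cite{Pan03}). With $N = kD$ samples of $B \cup \partial B$, we can therefore estimate $H(X_B \mid X_{\partial B})/\nu(B)$ with expected error $o(1)$. We add $(\omega(B)/2)\log\sigma$ to this estimate. By Lemma~\ref{lem:walls} and~(\ref{eq:upper}), the result is accurate enough with probability $1 - o(1)$. \qed
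\end{proof}

We do not know where between $\beta/2$ and $\beta$ the true coefficient for additive approximation lies.

\end{document}
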